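# Convergence of Slopes With and Without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the epigraphical convergence of the slopes of lower semicontinuous convex functions $f_k$ to the slope of a convex function $f$ bounded from below forces the graphs of $\partial f_k$ to converge to that of $\partial f$. In every Banach space, this happens exactly under a weakened form of the compactness assumption used by Pérez-Aros, Thibault and Zagrodny in Asplund spaces. When the dual norm is weak\*-Kadec, compactness can be replaced by lower limit inequalities for auxiliary slopes. In particular, on a space with separable dual, the slopes for two fixed equivalent norms suffice for all Fréchet differentiable $f$, and countably many norms suffice for all continuous $f$. One norm never suffices in infinite dimension, and countably many never suffice on a separable space which is not Asplund.

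*Keywords:* Convex function, slope, convergence of subdifferentials, Asplund space, weak\*-Kadec norm.

*2020 Mathematics Subject Classification:* Primary: 49J52; secondary: 46B03, 47H05.

## 1. Introduction

Daniilidis, Salas and Tapia-García [4] proved that, in finite dimension and for a limit bounded from below, the convergence of subdifferentials in Attouch's theorem may be replaced by the epigraphical convergence of slopes. Pérez-Aros, Thibault and Zagrodny [9] showed by examples that this fails in infinite dimension. They recovered the equivalence under a compactness type assumption (CTA), first in separable Banach spaces [9] and then, by separable reduction, in Asplund spaces [8, Theorems 4.9 and 4.10]. In an arbitrary Banach space they needed a stronger compactness assumption [8, Theorem 4.11].

We improve these theorems in two ways, keeping the hypothesis that the limit $f$ is bounded from below. First, the Asplund property is superfluous under (CTA). Moreover, (CTA) can be relaxed to a condition which is also necessary (Theorem 3.3).

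The second improvement, which is the principal one, removes compactness (Theorem 4.5). It holds whenever the dual norm is weak\*-Kadec, hence in all Hilbert spaces and, after renorming, in all reflexive spaces and all spaces with separable dual. Epigraphical convergence consists of an upper and a lower limit inequality. We keep the upper one, and in the lower one we measure subgradients with the help of compact seminorms. If the space is separable, a single seminorm $p$ is enough. If in addition $f$ is Fréchet differentiable, the subdifferentials converge if and only if the slopes satisfy the upper inequality for $\|\cdot\|_*$ and the lower inequality for $\|\cdot\|_*+p$. For a continuous nonsmooth limit the lower inequality is required for all the norms $\|\cdot\|_*+mp$, $m\in\mathbb N$. For an extended-valued limit it is imposed on the $p$-slopes of the Lipschitz regularizations.

The proofs rest on the comparison principle for slopes of Thibault and Zagrodny [15]. The weak\*-Kadec property plays a role similar to the one it has in the comparison of Wijsman and slice convergence by Borwein and Vanderwerff [3].

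Section 2 collects the tools. Section 3 treats arbitrary Banach spaces, and Section 4 contains the results without compactness. Section 5 shows that two is the least possible number of norms in infinite dimension, and that a suitable countable family of norms exists on a separable space only if the space is Asplund.

## 2. Convergence of sets and limits along ultrafilters

Throughout, $(E,\|\cdot\|)$ is a real Banach space with dual $(E^*,\|\cdot\|_*)$, and $B[x,r]$ is a closed ball. We write $\Gamma(E)$ for the set of lower semicontinuous (lsc) proper convex functions on $E$, and $\{f_k\}_{k\in\mathbb N}$ is a sequence in $\Gamma(E)$. A finite function in $\Gamma(E)$ is continuous, and its subdifferential is locally bounded. Operators are identified with their graphs, and $E\times E^*$ carries the sum distance $d$. For standard facts of convex analysis and Banach space theory we refer to [10] and [6].

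A *dual norm* is an equivalent weak\* lsc norm on $E^*$, that is, the dual of an equivalent norm on $E$. For a seminorm $N$ on $E^*$, the *slope* of $h\in\Gamma(E)$ is

$$s_h^N(x):=\inf\{N(x^*)\mid x^*\in\partial h(x)\},\qquad \inf\emptyset=+\infty .$$

We write $s_h$ when $N=\|\cdot\|_*$. For a dual norm the infimum is attained whenever it is finite.

For functions $\varphi_k$ on $E$ put

$$(\operatorname{li}\varphi_k)(x):=\min_{x_k\to x}\liminf_k\varphi_k(x_k),\qquad (\operatorname{ls}\varphi_k)(x):=\min_{x_k\to x}\limsup_k\varphi_k(x_k).$$

Epigraphical convergence $\varphi_k\xrightarrow{e}\varphi$ means $\operatorname{ls}\varphi_k\le\varphi\le\operatorname{li}\varphi_k$. Passing to a subsequence can only increase $\operatorname{li}\varphi_k$.

Painlevé-Kuratowski convergence $\partial f_k\xrightarrow{PK}\partial f$ means that $d(z,\partial f_k)\to0$ for $z\in\partial f$, while $\liminf_k d(z,\partial f_k)>0$ for $z\notin\partial f$. The bounded mixed convergence $\partial f_k\xrightarrow{b\mu}\partial f$ of [8, Definition 2.4] amounts to the following two properties.

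**(M1)** Each point of $\partial f$ is the norm $\times$ weak\* limit of a sequence $(x_k,x_k^*)\in\partial f_k$.

**(M2)** If $j:\mathbb N\to\mathbb N$ is increasing, $x_k\to x$, and $x_k^*\in\partial f_{j(k)}(x_k)$ is bounded, then every weak\* cluster point of $\{x_k^*\}$ lies in $\partial f(x)$.

We recall three results.

**Theorem 2.1.** [11, 12] *Every nonempty cyclically monotone subset of $E\times E^*$ is contained in $\partial g$ for some $g\in\Gamma(E)$. The subdifferential of every function in $\Gamma(E)$ is maximal monotone.*

**Theorem 2.2.** ([15, 9]; see [8, Theorem 2.9 and Proposition 2.8]) *Let $g,h\in\Gamma(E)$ and let $N$ be a dual norm.*

(a) *If $h$ is bounded from below and $s_g^N\le s_h^N$, then $g$ is bounded from below and $g-\inf g\le h-\inf h$. In particular, if $h$ is bounded from below and $s_g^N=s_h^N$, then $\partial g=\partial h$.*

(b) *The function $g$ is bounded from below if $\psi=s_g^N$ has the following property:*

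$$\psi(c_k)\to0\ \text{ and }\ \sum_k\big(\psi(c_k)+\psi(c_{k+1})\big)\|c_k-c_{k+1}\|<\infty\ \text{ for some sequence }\{c_k\}. \tag{1}$$

**Theorem 2.3.** [2] *If $f\in\Gamma(E)$ and $\partial f_k\xrightarrow{PK}\partial f$, then there are constants $\gamma_k$ such that $h_k:=f_k-\gamma_k$ slice converges to $f$. In particular, $\operatorname{ls}h_k\le f$ and, for the conjugates and the norm topology of $E^*$, $\operatorname{ls}h_k^*\le f^*$.*

We also use the Brøndsted-Rockafellar theorem: if $x^*$ is an $\varepsilon$-subgradient of $h\in\Gamma(E)$ at $x$, there is $(y,y^*)\in\partial h$ with $\|y-x\|\le\sqrt\varepsilon$ and $\|y^*-x^*\|_*\le\sqrt\varepsilon$.

Ultrafilters will take the place of separable reduction. Let $\mathcal U$ be a free ultrafilter on $\mathbb N$ and put

$$L_{\mathcal U}:=\{z\in E\times E^*\mid \lim\nolimits_{\mathcal U}d(z,\partial f_k)=0\}.$$

This is the set of norm limits along $\mathcal U$ of sequences $(x_k,x_k^*)\in\partial f_k$. Each of its points is also a norm limit along a subsequence. Let $A_{\mathcal U}$ be the set of pairs $(x,x^*)$ for which there are $(x_k,x_k^*)\in\partial f_k$ with

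$$\lim\nolimits_{\mathcal U}\|x_k-x\|=0,\qquad \lim\nolimits_{\mathcal U}\|x_k^*\|_*<\infty,\qquad w^*\text{-}\lim\nolimits_{\mathcal U}x_k^*=x^*.$$

**Lemma 2.4.** (a) *The set $A_{\mathcal U}$ is cyclically monotone and contains $L_{\mathcal U}$.*

(b) *Let $f\in\Gamma(E)$. Then $\partial f_k\xrightarrow{PK}\partial f$ if and only if $\partial f\subset L_{\mathcal U}$ for every $\mathcal U$. In that case $\partial f_k\xrightarrow{b\mu}\partial f$, and $s^N_{f_k}\xrightarrow{e}s^N_f$ for every dual norm $N$.*

**Proof.** (a) If $x_k^*$ is as in the definition of $A_{\mathcal U}$ and $\lim_{\mathcal U}y_k=y$ in norm, then $\lim_{\mathcal U}\langle x_k^*,y_k\rangle=\langle x^*,y\rangle$. Hence the cyclic inequalities pass to the limit. The inclusion is clear.

(b) The condition is clearly necessary. If it holds, then $d(z,\partial f_k)\to0$ for all $z\in\partial f$, which gives (M1) and $\operatorname{ls}s^N_{f_k}\le s^N_f$. It also shows that $(x,x^*)$ is monotonically related to $\partial f$ for each cluster point $x^*$ in (M2). By maximality (M2) holds, and PK convergence follows.

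Finally, let $x_k\to x$ with $\liminf_k s^N_{f_k}(x_k)<\infty$. Take $N$-minimal subgradients along a subsequence realizing this lower limit. By (M2) and the weak\* lower semicontinuity of $N$, the lower limit is at least $s_f^N(x)$. $\square$

## 3. Convergence of slopes in arbitrary Banach spaces

Put

$$\Delta(x,x^*):=\|x\|^2+\|x^*\|_*^2+2\langle x^*,x\rangle\ \ge\ (\|x\|-\|x^*\|_*)^2. \tag{2}$$

The assumption of [8, 9] reads as follows.

**(CTA)** If $(a,a^*)\in E\times E^*$, $j$ is increasing, and $(b_k,b_k^*)\in\partial f_{j(k)}$ is a bounded sequence with $\Delta(b_k-a,b_k^*-a^*)\to0$, then $\{b_k\}$ has a norm convergent subsequence.

We only ask for one relatively compact sequence of approximate solutions.

**(WCA)** For every $(a,a^*)\in E\times E^*$ and $\varepsilon>0$ there are $(b_k,b_k^*)\in\partial f_k$ such that $\{b_k\}$ is relatively norm compact and $\limsup_k\Delta(b_k-a,b_k^*-a^*)\le\varepsilon$.

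**Lemma 3.1.** *Condition* (WCA) *holds in each of the following cases:*

(a) *$\partial f_k\xrightarrow{PK}\partial f$ for some $f\in\Gamma(E)$;*

(b) (CTA) *holds and there is a bounded sequence $(z_k,z_k^*)\in\partial f_k$.*

**Proof.** After a translation and a linear perturbation we may take $(a,a^*)=(0,0)$. We use the known fact (see [14]) that $\inf_{\partial h}\Delta=0$ for $h\in\Gamma(E)$. To see it, apply the Brøndsted-Rockafellar theorem to a minimizing sequence of the coercive function $h+\frac12\|\cdot\|^2$. The sum rule gives bounded $y_n$, together with $y_n^*\in\partial h(y_n)$ and $v_n^*\in\partial(\frac12\|\cdot\|^2)(y_n)$, such that $y_n^*+v_n^*\to0$. Since $\Delta(y_n,-v_n^*)=0$, we get $\Delta(y_n,y_n^*)\to0$.

In case (a), approximate a point of $\partial f$ at which $\Delta<\varepsilon$. In case (b), choose $(b_k,b_k^*)\in\partial f_k$ with $\Delta(b_k,b_k^*)\to0$. If $M$ bounds $\|z_k\|$ and $\|z_k^*\|_*$, monotonicity gives

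$$\langle b_k^*,b_k\rangle\ge-M(\|b_k\|+\|b_k^*\|_*)-M^2 .$$

Thus $(b_k,b_k^*)$ is bounded. Applying (CTA) to each subsequence shows that $\{b_k\}$ is relatively compact. $\square$

Unlike (WCA), condition (CTA) can fail for a constant sequence. Take $f_k=0$ on a nonreflexive space, $a=0$, a unit functional $a^*$ which does not attain its norm, and unit vectors $b_k$ with $\langle a^*,b_k\rangle\to1$.

The idea that compactness preserves maximality in the limit comes from [1, 9]. Along an ultrafilter it requires no separability.

**Proposition 3.2.** *Assume* (WCA). *For every $\mathcal U$ there is $g\in\Gamma(E)$ with $L_{\mathcal U}=A_{\mathcal U}=\partial g$. If moreover $s^N_{f_k}\xrightarrow{e}\psi$ for a dual norm $N$, then $\psi=s_g^N$.*

**Proof.** By (2), each sequence $(b_k,b_k^*)$ given by (WCA) is bounded. It therefore has a norm $\times$ weak\* limit $(b,b^*)\in A_{\mathcal U}$ along $\mathcal U$. So $A_{\mathcal U}\ne\emptyset$, and Theorem 2.1 gives $g\in\Gamma(E)$ with $A_{\mathcal U}\subset\partial g$.

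Now apply (WCA) at a point $(a,a^*)\in\partial g$. Then

$$\lim\nolimits_{\mathcal U}\langle b_k^*-a^*,b_k-a\rangle=\langle b^*-a^*,b-a\rangle\ge0,$$

so $\lim_{\mathcal U}(\|b_k-a\|^2+\|b_k^*-a^*\|_*^2)\le\varepsilon$. As $\varepsilon$ is arbitrary, $(a,a^*)\in L_{\mathcal U}$. This proves the first assertion.

Each $(x,x^*)\in\partial g=L_{\mathcal U}$ is a norm limit along a subsequence, so $\psi(x)\le N(x^*)$. Thus $\psi\le s_g^N$. If $\psi(x)<\infty$, choose $(x_k,x_k^*)\in\partial f_k$ with $x_k\to x$ and $N(x_k^*)\to\psi(x)$. The weak\* limit of $x_k^*$ along $\mathcal U$ lies in $\partial g(x)$, which gives $s_g^N(x)\le\psi(x)$. $\square$

**Theorem 3.3.** *Let $E$ be any Banach space and $N$ any dual norm.*

(I) *Assume* (WCA) *or* (CTA). *If $s^N_{f_k}\xrightarrow{e}\psi$ and $\psi$ satisfies* (1), *then there is $f\in\Gamma(E)$ bounded from below such that $\psi=s_f^N$, $\partial f_k\xrightarrow{PK}\partial f$ and $\partial f_k\xrightarrow{b\mu}\partial f$.*

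(II) *For $f\in\Gamma(E)$ bounded from below, the following are equivalent:*

(a) $\partial f_k\xrightarrow{PK}\partial f$;

(b) $\partial f_k\xrightarrow{b\mu}\partial f$ *and* (WCA) *holds;*

(c) $s^N_{f_k}\xrightarrow{e}s^N_f$ *and* (WCA) *holds.*

*In particular, under* (CTA) *the three convergences in* (II) *are equivalent.*

**Proof.** Each convergence assumed in the statement provides a bounded sequence $(z_k,z_k^*)\in\partial f_k$. By Lemma 3.1(b), it is enough to work with (WCA).

(I) By Proposition 3.2, each $L_{\mathcal U}$ is the subdifferential of a function with slope $\psi$. By Theorem 2.2, these functions are bounded from below and all have the same subdifferential. Lemma 2.4(b) concludes.

(II) Lemmas 2.4(b) and 3.1(a) show that (a) implies (b) and (c). Conversely, write $L_{\mathcal U}=\partial g$ by Proposition 3.2. Under (b), property (M2) gives $\partial g\subset\partial f$, and equality follows by maximality. Under (c) we have $s_g^N=s_f^N$, so $\partial g=\partial f$ by Theorem 2.2(a). In both cases Lemma 2.4(b) yields (a). $\square$

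## 4. Convergence of subdifferentials and slopes without compactness

A *compact seminorm* on $E^*$ is one of the form $p(x^*)=\|T^*x^*\|$, where $T$ is a compact operator from a Banach space into $E$. It is weak\* continuous on bounded sets, and

$$N_p:=\|\cdot\|_*+p$$

is a dual norm. A family $\mathcal P$ of compact seminorms is *sufficient* if the ranges of the corresponding operators have dense union in $E$.

The seminorms $|\langle\cdot,u\rangle|$, $u\in E$, always form a sufficient family. If $E$ is separable and $\{u_n\}$ is dense in its unit ball, then for any $t>0$ the single seminorm

$$p(x^*)=t\,\sup_n2^{-n}|\langle x^*,u_n\rangle| \tag{3}$$

is sufficient. It comes from the operator $T:\ell_1\to E$ given by $T\xi=t\sum_n2^{-n}\xi_nu_n$.

For $f\in\Gamma(E)$ and a compact seminorm $p$, consider the following conditions.

**(S)** $\ \operatorname{ls}s_{f_k}\le s_f$.

**(L$_p$)** $\ \operatorname{li}s^{N_p}_{f_k}\ge s_f^{N_p}$.

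**(W$_p$)** $\ \liminf_kp(x_k^*)\ge s_f^p(x)$ whenever $j$ is increasing, $x_k\to x$, and $x_k^*\in\partial f_{j(k)}(x_k)$ is bounded.

The first lemma approximates, in the seminorm $p$, an arbitrary subgradient of a potential of $A_{\mathcal U}$, with a control of the norm.

**Lemma 4.1.** *Suppose that $\operatorname{ls}s_{f_k}<r<\infty$ on a neighbourhood of $x$. Let $g\in\Gamma(E)$ satisfy $A_{\mathcal U}\subset\partial g$, let $y^*\in\partial g(x)$, and let $p$ be a compact seminorm. Then there are an increasing $j$ and $(y_k,y_k^*)\in\partial f_{j(k)}$ with*

$$y_k\to x,\qquad\limsup_k\|y_k^*\|_*\le r,\qquad p(y_k^*-y^*)\to0.$$

**Proof.** Take $\delta>0$ so small that the bound holds on $B:=B[x,\delta]$. For each $z\in B$ choose $(z_k,z_k^*)\in\partial f_k$ with $z_k\to z$ and $\|z_k^*\|_*\le r$ for large $k$. Denote the sequence chosen for $z=x$ by $(x_k,x_k^*)$. Put $\sigma(z):=w^*\text{-}\lim_{\mathcal U}z_k^*\in\partial g(z)$.

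By monotonicity, $\langle y^*,v\rangle\le\langle\sigma(x+\delta v),v\rangle$ for every unit vector $v$. By separation, $y^*$ lies in the weak\* closed convex hull of the bounded set $\sigma(B)$. So there is a finite convex combination with

$$p\Big(y^*-\sum_i\alpha_i\sigma(z^i)\Big)<\delta,\qquad z^i\in B .$$

Put $w_k^*:=\sum_i\alpha_iz_k^{i*}$. For all $k$ in some member of $\mathcal U$ and all $i$ we have

$$p(w_k^*-y^*)<\delta,\quad\|x_k-x\|\le\delta,\quad\|z_k^i-x_k\|\le2\delta,\quad\|x_k^*\|_*\le r,\quad\|z_k^{i*}\|_*\le r.$$

For such $k$ and every $u\in E$, the subgradient inequalities at $z_k^i$ and at $x_k$ give

$$f_k(u)\ge f_k(x_k)+\langle z_k^{i*},u-x_k\rangle-\langle z_k^{i*}-x_k^*,z_k^i-x_k\rangle\ge f_k(x_k)+\langle z_k^{i*},u-x_k\rangle-4r\delta .$$

Hence $w_k^*$ is a $4r\delta$-subgradient of $f_k$ at $x_k$, and $\|w_k^*\|_*\le r$. The Brøndsted-Rockafellar theorem gives a point of $\partial f_k$ within $2\sqrt{r\delta}$ of $(x_k,w_k^*)$ in each component. This holds for arbitrarily large $k$, and it remains to let $\delta$ run through a null sequence. $\square$

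The next proposition is the key step. Condition (S) bounds a potential of $A_{\mathcal U}$ from above, and the compact seminorms bound it from below.

**Proposition 4.2.** *Let $E$ be any Banach space, let $\mathcal P$ be sufficient, and let $f\in\Gamma(E)$ be finite and bounded from below. Assume* (S) *and one of the following:*

(i) (W$_p$) *holds for all $p\in\mathcal P$;*

(ii) *$f$ is Fréchet differentiable outside its set of minimizers, and* (L$_p$) *holds for all $p\in\mathcal P$.*

*Then $A_{\mathcal U}\subset\partial f$ for every $\mathcal U$.*

**Proof.** By (S), for each $x$ there is $(x,x^*)\in A_{\mathcal U}$ with $\|x^*\|_*\le s_f(x)$. Choose $g\in\Gamma(E)$ with $A_{\mathcal U}\subset\partial g$. Then $g$ is finite, hence continuous, and $s_g\le s_f$. By Theorem 2.2(a), $g$ is bounded from below and

$$g-\inf g\le f-\inf f. \tag{4}$$

**Claim.** $s_f^p\le s_g^p$ for every $p\in\mathcal P$.

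Let $y^*\in\partial g(x)$. In case (i), Lemma 4.1 applies with some $r$, because $s_f$ is locally bounded. Then (W$_p$) gives $s_f^p(x)\le p(y^*)$.

In case (ii), this inequality is trivial if $x$ minimizes $f$. Otherwise $f$ is Fréchet differentiable at $x$, so $\partial f$ is single-valued and norm-to-norm upper semicontinuous at $x$. Thus $s_f$ is continuous at $x$, and Lemma 4.1 applies with every $r>s_f(x)$. By (L$_p$),

$$s_f(x)+s_f^p(x)=s_f^{N_p}(x)\le\liminf_kN_p(y_k^*)\le r+p(y^*).$$

Letting $r\downarrow s_f(x)$ proves the claim.

Fix $x\in E$ and $p\in\mathcal P$, with operator $T:X\to E$. The continuous convex functions $F(\xi):=f(x+T\xi)$ and $G(\xi):=g(x+T\xi)$ on $X$ are bounded from below. By the chain rule, their slopes at $\xi$ are $s_f^p(x+T\xi)$ and $s_g^p(x+T\xi)$. The claim and Theorem 2.2(a), applied in $X$, give

$$f(x)-f(x+T\xi)\le F(0)-\inf F\le G(0)-\inf G\le g(x)-\inf g\quad\text{for all }\xi\in X.$$

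As $p$ and $\xi$ vary, the points $x+T\xi$ are dense in $E$. Hence $f(x)-\inf f\le g(x)-\inf g$. Together with (4), this shows that $f-g$ is constant. $\square$

We next show that it is enough to approximate one subgradient at each point. The argument follows Godefroy's treatment of boundaries [7] by means of *Simons' inequality* [13], which we recall. Let $\{\phi_j\}$ be a uniformly bounded sequence of real functions on a set $B$. Suppose that $\sum_j\lambda_j\phi_j$ attains its supremum on $B$ whenever $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Then

$$\sup_B\ \limsup_j\phi_j\ \ge\ \inf\big\{\sup\nolimits_B\phi\mid\phi\in\operatorname{co}\{\phi_j\}\big\}.$$

**Lemma 4.3.** *Let $E$ be an Asplund space and let $f\in\Gamma(E)$ be finite. Suppose that for every $x\in E$ there is $\sigma(x)\in\partial f(x)$ with $(x,\sigma(x))\in L_{\mathcal U}$. Then $\partial f\subset L_{\mathcal U}$.*

**Proof.** Suppose that $(a,a^*)\in\partial f\setminus L_{\mathcal U}$. Subtracting $a^*$ from all the functions, we may assume $a^*=0$, so that $a$ minimizes $f$. Choose $\varepsilon>0$ so small that $f$ and $\partial f$ are bounded on $B:=B[a,2\varepsilon]$ and $3\varepsilon<\lim_{\mathcal U}d((a,0),\partial f_k)$. Let $(a_k,a_k^*)\in\partial f_k$ tend to $(a,\sigma(a))$ along $\mathcal U$.

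For all $k$ in some member of $\mathcal U$ we have $\|a_k-a\|<\varepsilon$ and $s_{f_k}>\varepsilon$ on $B$. For these $k$ there is $z_k\in B$ with

$$f_k(z_k)\le f_k(a_k)-\varepsilon^2. \tag{5}$$

Indeed, otherwise Ekeland's principle gives $y$ with $\|y-a_k\|\le\varepsilon$ which minimizes $f_k+\varepsilon\|\cdot-y\|$ on $B$. As $y$ is interior to $B$, this would force $s_{f_k}(y)\le\varepsilon$. Put $z_k:=a$ for the remaining $k$.

For $x\in B$ let $\ell_x(z):=f(x)+\langle\sigma(x),z-x\rangle$. Put $x^i:=a+\frac in(x-a)$ for $0\le i\le n$. Choose $(x_k^i,x_k^{i*})\in\partial f_k$ tending to $(x^i,\sigma(x^i))$ along $\mathcal U$, with $x_k^0=a_k$. Adding the subgradient inequalities gives

$$f_k(z_k)-f_k(a_k)\ge\sum_{i<n}\langle x_k^{i*},x_k^{i+1}-x_k^i\rangle+\langle x_k^{n*},z_k-x_k^n\rangle .$$

By (5),

$$-\varepsilon^2\ge\sum_{i<n}\langle\sigma(x^i),x^{i+1}-x^i\rangle+\lim\nolimits_{\mathcal U}\langle\sigma(x),z_k-x\rangle .$$

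Since $f(x^{i+1})-f(x^i)\le\langle\sigma(x^{i+1}),x^{i+1}-x^i\rangle$, the sum is at least $f(x)-f(a)-\frac1n\langle\sigma(x)-\sigma(a),x-a\rangle$. Letting $n\to\infty$, we obtain

$$\lim\nolimits_{\mathcal U}\ell_x(z_k)\le f(a)-\varepsilon^2\quad\text{for all }x\in B. \tag{6}$$

The closed span of $\{z_k\}$ has a separable dual, because $E$ is Asplund. A diagonal choice therefore gives points $w_j$ among the $z_k$ such that $\lim_j\langle x^*,w_j\rangle=\lim_{\mathcal U}\langle x^*,z_k\rangle$ for all $x^*\in E^*$.

The functions $\phi_j(x):=\ell_x(w_j)$ are uniformly bounded on $B$. Let $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, and put $w:=\sum_j\lambda_jw_j\in B$. Then $\sum_j\lambda_j\phi_j(x)=\ell_x(w)$. This function attains its supremum at $x=w$, and that supremum is $f(w)\ge f(a)$. Simons' inequality gives $\sup_B\lim_j\phi_j\ge f(a)$, which contradicts (6). $\square$

For extended-valued limits we use the Lipschitz regularizations

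$$h^{[n]}(x):=\inf_{y\in E}\{h(y)+n\|x-y\|\},\qquad n\in\mathbb N.$$

If $h\in\Gamma(E)$ has a subgradient of norm less than $1$, then each $h^{[n]}$ is finite, convex and $n$-Lipschitz. When $f$ is bounded from below we have $\inf s_f=0$. So under (S) this applies to $f$ and to all but finitely many $f_k$, and we discard the exceptional indices.

**Lemma 4.4.** (a) *Let $h$ be as above and $\|x^*\|_*<n$. Then $x^*\in\partial h^{[n]}(x)$ if and only if $x^*\in\partial h(x)$. Consequently $s_{h^{[n]}}=\min\{s_h,n\}$.*

(b) *If $f\in\Gamma(E)$ is bounded from below and $\partial f_k\xrightarrow{PK}\partial f$, then for every $n$ and every compact seminorm $p$,*

$$\operatorname{li}s^p_{f_k^{[n]}}\ge s^p_{f^{[n]}}. \tag{7}$$

**Proof.** (a) The functions $h^{[n]}\le h$ have the same $n$-Lipschitz affine minorants, which gives the "if" part. Conversely, let $x^*\in\partial h^{[n]}(x)$ and let $\{y_i\}$ be a minimizing sequence in the definition of $h^{[n]}(x)$. Since

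$$h(y_i)+n\|x-y_i\|\ge h^{[n]}(x)+(n-\|x^*\|_*)\|x-y_i\|,$$

we have $y_i\to x$. Lower semicontinuity gives $h(x)=h^{[n]}(x)$, whence $x^*\in\partial h(x)$.

(b) Take $h_k$ from Theorem 2.3. The inequality $\operatorname{ls}h_k\le f$ gives $\limsup_kh_k^{[n]}(x)\le f^{[n]}(x)$. The inequality $\operatorname{ls}h_k^*\le f^*$ gives

$$\liminf_kh_k^{[n]}(x)\ge\sup_{\|x^*\|_*<n}\{\langle x^*,x\rangle-f^*(x^*)\}.$$

Since $f^*$ is convex and finite at $0$, this supremum equals the one over $\|x^*\|_*\le n$, which is $f^{[n]}(x)$. So the $n$-Lipschitz functions $h_k^{[n]}$ converge pointwise to $f^{[n]}$. Passing to the limit in the subgradient inequality yields (M2) for $f_k^{[n]}$ and $f^{[n]}$. Then (7) follows from the weak\* continuity of $p$ on bounded sets. $\square$

The norm $\|\cdot\|_*$ is *weak\*-Kadec* if every net with $x_\alpha^*\to x^*$ weak\* and $\|x_\alpha^*\|_*\to\|x^*\|_*$ converges in norm. This property forces $E$ to be Asplund [3, Theorem 1.4]. Every weakly compactly generated Asplund space can be renormed to have it (see [3, Introduction]). That covers reflexive spaces and spaces with separable dual.

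**Theorem 4.5.** *Let $\|\cdot\|_*$ be weak\*-Kadec and let $\mathcal P$ be a sufficient family of compact seminorms. Let $f_k,f\in\Gamma(E)$, with $f$ bounded from below. Then $\partial f_k\xrightarrow{PK}\partial f$ is equivalent to:*

(a) (S) *holds, and* (7) *holds for all $p\in\mathcal P$ and $n\in\mathbb N$.*

*If $f$ is finite, it is also equivalent to each of:*

(b) (S) *holds, and* (W$_p$) *holds for all $p\in\mathcal P$;*

(c) (S) *holds, and* (L$_{mp}$) *holds for all $p\in\mathcal P$ and $m\in\mathbb N$.*

*If $f$ is finite and Fréchet differentiable outside its set of minimizers, it is also equivalent to:*

(d) (S) *holds, and* (L$_p$) *holds for all $p\in\mathcal P$.*

**Proof.** PK convergence implies (a), (c) and (d), by Lemmas 2.4(b) and 4.4(b).

Next, (c) implies (b). Indeed, if $\|x_k^*\|_*\le C$ in (W$_p$), then (L$_{mp}$) gives

$$C+m\liminf_kp(x_k^*)\ge s_f^{N_{mp}}(x)\ge m\,s_f^p(x).$$

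Divide by $m$ and let $m\to\infty$.

Assume (b) or (d), with the corresponding hypothesis on $f$, and fix $\mathcal U$. Given $x\in E$, use (S) to choose $(x_k,x_k^*)\in\partial f_k$ with $x_k\to x$ and $\limsup_k\|x_k^*\|_*\le s_f(x)$. By Proposition 4.2, the functional $\sigma(x):=w^*\text{-}\lim_{\mathcal U}x_k^*$ belongs to $\partial f(x)$. Therefore

$$s_f(x)\le\|\sigma(x)\|_*\le\lim\nolimits_{\mathcal U}\|x_k^*\|_*\le s_f(x). \tag{8}$$

The weak\*-Kadec property now gives $(x,\sigma(x))\in L_{\mathcal U}$. Lemma 4.3 yields $\partial f\subset L_{\mathcal U}$, and Lemma 2.4(b) yields PK convergence.

Finally assume (a). By Lemma 4.4(a) and (7), condition (b) holds for the functions $f_k^{[n]}$ and $f^{[n]}$. The latter is finite and bounded from below, so $\partial f_k^{[n]}\xrightarrow{PK}\partial f^{[n]}$ for each $n$. Let $(x,x^*)\in\partial f$ and take $n>\|x^*\|_*$. Then $(x,x^*)\in\partial f^{[n]}$, so it is a norm limit of points $(x_k,x_k^*)\in\partial f_k^{[n]}$. For large $k$ we have $\|x_k^*\|_*<n$, and hence $(x_k,x_k^*)\in\partial f_k$. Lemma 2.4(b) concludes. $\square$

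**Corollary 4.6.** *Let $E^*$ be separable. Renorm $E$ so that $\|\cdot\|_*$ is weak\*-Kadec, and let $p$ be given by* (3). *For every sequence $\{f_k\}$ in $\Gamma(E)$ and every Fréchet differentiable convex function $f:E\to\mathbb R$ bounded from below,*

$$\partial f_k\xrightarrow{PK}\partial f\iff s_{f_k}\xrightarrow{e}s_f\ \text{ and }\ s^{N_p}_{f_k}\xrightarrow{e}s^{N_p}_f .$$

**Proof.** Apply Lemma 2.4(b) and Theorem 4.5(d) with $\mathcal P=\{p\}$. $\square$

The two norms depend neither on the sequence nor on its limit. They are as close to each other as we wish, since $t$ in (3) is arbitrary.

## 5. The number of norms and the Asplund property

Say that a family $\mathcal N$ of dual norms *detects* $f\in\Gamma(E)$ if $\partial f_k\xrightarrow{PK}\partial f$ for every sequence in $\Gamma(E)$ such that $s^N_{f_k}\xrightarrow{e}s_f^N$ for all $N\in\mathcal N$. Let $\mathcal C$ be the class of continuous convex functions $E\to\mathbb R$ bounded from below, and let $\mathcal D$ consist of its Fréchet differentiable members. The next test is a quadratic analogue of the hyperplane test in [3, Proposition 2.3].

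**Lemma 5.1.** *Let $u^*\ne0$ and $\theta>0$. Suppose that $v_k^*\to\theta u^*$ weak\*, that $N(v_k^*)\to N(u^*)$ for all $N\in\mathcal N$, and that $v_k^*$ does not converge to $u^*$ in norm. Then $\mathcal N$ does not detect $f:=\frac12\langle u^*,\cdot\rangle^2\in\mathcal D$.*

**Proof.** Put $f_k:=\frac1{2\theta}\langle v_k^*,\cdot\rangle^2$. If $x_k\to x$, then $\nabla f_k(x_k)=\lambda_kv_k^*$ with $\lambda_k\to\langle u^*,x\rangle$. Hence $s^N_{f_k}(x_k)\to s_f^N(x)$ for $N\in\mathcal N$. When $\langle u^*,x\rangle=1$, however, $\nabla f_k(x_k)$ cannot converge in norm to $\nabla f(x)=u^*$. $\square$

**Theorem 5.2.** *Let $E$ be a Banach space.*

(a) *Some single dual norm detects all of $\mathcal D$ if and only if $\dim E<\infty$.*

(b) *If $E$ is weakly compactly generated, some pair of dual norms detects all of $\mathcal D$ if and only if $E^*$ is separable.*

(c) *If $E$ is separable, some countable family of dual norms detects all of $\mathcal D$ if and only if $E$ is Asplund. The same holds with $\mathcal C$ in place of $\mathcal D$.*

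**Proof.** The "if" parts follow respectively from Theorem 3.3, since (CTA) is automatic in finite dimension, from Corollary 4.6, and from Theorem 4.5(c) with the seminorm (3). We prove the converses.

(a) Let $\dim E=\infty$ and let $N$ be a dual norm. The Josefson-Nissenzweig theorem gives a weak\* null sequence with $N(e_k^*)=1$. Take $u^*$ with $N(u^*)=1$. Choose $\mu_k\in[\frac12,\frac32]$ so that $v_k^*:=\frac12u^*+\mu_ke_k^*$ satisfies $N(v_k^*)=1$. Lemma 5.1 applies with $\theta=\frac12$.

(c) If $E$ is not Asplund, the unit sphere of $E^*$ contains an uncountable $\varepsilon$-separated set $S$ for some $\varepsilon>0$. Let $\mathcal N$ be countable and let $\{u_n\}$ be dense in $E$. The map

$$x^*\mapsto\big((\langle x^*,u_n\rangle)_n,\ (N(x^*))_{N\in\mathcal N}\big)$$

sends $S$ injectively into a separable metrizable space, so its image has a non-isolated point. This gives $u^*\in S$ and $v_k^*\in S\setminus\{u^*\}$ to which Lemma 5.1 applies with $\theta=1$.

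(b) By (c), we may assume that $E$ is nonseparable. Let $N_0,N_1$ be dual norms and put $R:=N_1/N_0$ on $E^*\setminus\{0\}$. For a closed separable subspace $Y\subset E$, the annihilator $Y^\perp$ is infinite-dimensional. Let $\alpha(Y)$ and $\beta(Y)$ be the infimum and the supremum of $R$ on $Y^\perp\setminus\{0\}$.

As $Y$ grows, $\alpha(Y)$ increases and $\beta(Y)$ decreases. Countably many separable subspaces span a separable one, so some $Y_0$ realizes both $\alpha:=\sup_Y\alpha(Y)$ and $\beta:=\inf_Y\beta(Y)$. Then $\alpha(Y)=\alpha$ and $\beta(Y)=\beta$ for every closed separable $Y\supset Y_0$. By connectedness there is $v^*\in Y_0^\perp$ with $N_0(v^*)=1$ and $R(v^*)=\gamma:=(\alpha+\beta)/2$.

We claim that, for some $\rho>2$, the set

$$S:=\{e^*\mid N_0(e^*)=\rho,\ R(v^*+e^*)=\gamma\}$$

meets $Y^\perp$ for every such $Y$. If $\alpha=\beta$, any $\rho>2$ works. Otherwise take $\rho$ so large that $|R(v^*+e^*)-R(e^*)|<(\beta-\alpha)/4$ whenever $N_0(e^*)=\rho$. On the connected $N_0$-sphere of radius $\rho$ in $Y^\perp$, the function $R(v^*+\cdot)$ then takes values on both sides of $\gamma$. This proves the claim.

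Thus $0$ lies in the weak\* closure of $S$. By the Amir-Lindenstrauss theorem, closed balls of $E^*$ are Eberlein compacts in the weak\* topology, so closures in them are reached by sequences (see [6]). Choose a weak\* null sequence $e_k^*\in S$. After extraction, $N_0(v^*+e_k^*)\to c\ge\rho-1>1$, and so $N_1(v^*+e_k^*)\to\gamma c$. Lemma 5.1 applies with $v_k^*:=v^*+e_k^*$, $u^*:=cv^*$ and $\theta:=1/c$. $\square$

The weak\*-Kadec hypothesis cannot be dropped from Theorem 4.5. If it fails on an Asplund space, it fails along a sequence [3, Theorem 1.4]. Lemma 5.1 with $\theta=1$ then shows that all the norms $N_p$ together do not detect all of $\mathcal D$. The next two examples concern the hypotheses on the limit function. In both, $E=\ell_2$ with its usual basis $\{e_k\}$.

**Example 5.3.** *Finiteness is needed in Theorem 4.5(b) and (c).* Let $f_k$ and $f$ be the indicator functions of $\{\langle e_1+e_k,\cdot\rangle\le0\}$ and $\{\langle e_1,\cdot\rangle\le0\}$. Then $f_k\xrightarrow{e}f$, and each of these functions equals its own slope for every seminorm. Thus (S), (W$_p$) and (L$_p$) hold for all $p$. But the subgradients of $f_k$ are multiples of $e_1+e_k$, so they do not approach $e_1\in\partial f(0)$.

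**Example 5.4.** *Differentiability is needed in Theorem 4.5(d).* The compact seminorm

$$p(y):=\max\Big\{\frac{|y_1|}{10},\ |y_2|,\ \sup_{n\ge3}\frac{|y_n|}n\Big\}$$

comes from a diagonal operator $\ell_1\to\ell_2$ with dense range. For $k\ge6$ let $f:=\max_i\langle c_i,\cdot\rangle$ and $f_k:=\max_i\langle c_{i,k},\cdot\rangle$, where

$$c_1=c_{1,k}=e_2,\qquad c_2=c_{2,k}=-e_2,\qquad c_3=5e_1-e_2,\qquad c_4=10e_1+e_2,$$

$$c_{3,k}=3e_1-e_2+4e_k,\qquad c_{4,k}=8e_1+e_2+6e_k .$$

Then $f\ge0$, $\|c_{i,k}\|=\|c_i\|$ and $p(c_{i,k})=p(c_i)=1$.

The points $c_i$ and the weak limits of the $c_{i,k}$ form two trapezoids with the same outer normals. So each $x$ has the same set $I(x)$ of maximizing indices for both. For $N=\|\cdot\|$ and for $N=N_p$, the minima of $N$ over $\operatorname{co}\{c_i\mid i\in I(x)\}$ and over $C_k(x):=\operatorname{co}\{c_{i,k}\mid i\in I(x)\}$ coincide:

- This is clear if $I(x)$ is a singleton.
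- If $I(x)\supset\{1,2\}$, both minima are $0$.
- For $I(x)=\{2,3\}$ or $\{1,4\}$, both are attained at $-e_2$ or $e_2$ respectively.
- For $I(x)=\{3,4\}$, parametrize either segment by $\tau\in[0,1]$, starting from the third vertex. Since $\langle c_3,c_4-c_3\rangle=23$ and $\langle c_{3,k},c_{4,k}-c_{3,k}\rangle=21$, the Euclidean norm is at least $\sqrt{26}+4\tau$, while $p\ge1-2\tau$. So both minima are attained at $\tau=0$.

If $x_k\to x$, then $\partial f_k(x_k)\subset C_k(x)$ for large $k$. Moreover, $C_k(x)$ consists of $\varepsilon_k$-subgradients of $f_k$ at $x$, with $\varepsilon_k\to0$. With the Brøndsted-Rockafellar theorem, these two facts give $s^N_{f_k}\xrightarrow{e}s_f^N$ for both norms. Yet $c_4\in\partial f(e_1)$ is not approximated, because all subgradients of $f_k$ have first coordinate at most $8$.

This example concerns one pair of norms. We leave open whether some other finite family can detect all of $\mathcal C$ in infinite dimension.

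**Remark 5.5.** The obstruction in Theorem 5.2(c) concerns norms chosen independently of the limit. On any separable Banach space, each single $f\in\mathcal D$ is detected by two norms.

Indeed, $\nabla f$ is continuous, so its range lies in the closure of an increasing union of finite-dimensional subspaces $Z_n\subset E^*$. As in the classical renorming of [5], consider the dual norm

$$N:=\|\cdot\|_*+\sum_n2^{-n}\operatorname{dist}(\cdot,Z_n).$$

Take $p$ from (3), and suppose that the slopes converge for $N$ and $N+p$. Proposition 4.2 and (8), applied with $N$ as the dual norm, give $(x_k,x_k^*)\in\partial f_k$ with $x_k\to x$ such that, along $\mathcal U$, $x_k^*\to\nabla f(x)$ weak\* and $N(x_k^*)\to N(\nabla f(x))$. Each summand of $N$ is weak\* lsc, so $\lim_{\mathcal U}\operatorname{dist}(x_k^*,Z_n)=\operatorname{dist}(\nabla f(x),Z_n)$. As $Z_n$ is finite-dimensional,

$$\lim\nolimits_{\mathcal U}\|x_k^*-\nabla f(x)\|_*\le2\operatorname{dist}(\nabla f(x),Z_n).$$

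The right-hand side tends to $0$ as $n\to\infty$. Hence $\partial f\subset L_{\mathcal U}$, and Lemma 2.4(b) applies.
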